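# Elementary Proofs of the Tight and Unified Rates of Extragradient in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizian, Mitliagkas, Lacoste-Julien and Gidel showed that extragradient (EG) has a linear rate which adds a strongly monotone term to a bilinear term. They also showed that further extrapolations can improve each term only by a constant factor, and that the optimistic gradient method (OG) has a similar rate. We give short, self-contained proofs of these results, with equal or better constants. The lower bounds follow from a single vanishing finite difference, without Chebyshev polynomials, interpolation or duality. The global rates of EG and OG follow from one common inequality, without a global inversion theorem or a Lyapunov function with memory.

## 1 Introduction

Extragradient converges linearly on strongly monotone games. It also converges linearly on non-singular bilinear games, where the gradient method fails. Azizian et al. (2020a), cited below as [AMLG], explained both facts with one rate. Suppose that the vector field is $\mu$-strongly monotone and $L$-Lipschitz, and that the singular values of its Jacobian are at least $\gamma$. Then each step removes a fraction of order

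$$\frac{\mu}{L}+\frac{\gamma^2}{L^2}$$

of the squared distance to the equilibrium. Both terms have the best possible order among stationary methods that use only the last iterate and a fixed number of extrapolations.

This result is stated in [AMLG] as a local rate (Thm. 4), a matching lower bound (Thm. 5) and a global rate (Thm. 6), and it is extended to OG (Thm. 7). We prove all four statements at full strength. The simplifications are the following.

- In §4, we place the eigenvalues of the hard instance at rescaled perfect squares. The lower bound is then read off from one binomial identity.
- In §5.1, we remove the Hadamard–Lévy theorem from the global analysis. Minimizing one function gives the equilibrium and the error bound. Differentiating another gives uniqueness.
- In §5.2, we use the parallelogram law to show that every step of OG satisfies the same relative error condition as a step of EG. One short lemma then covers both methods.

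Beyond the chain rule and basic linear algebra, we use only that a continuous coercive function has a minimizer, and that $\sum_{j\ge1,\ j\text{ odd}}j^{-2}=\pi^2/8$.

| Result | [AMLG] | This work |
|---|---|---|
| Local rate of $k$-EG | Thm. 4 | same bound (Thm. 1) |
| Lower bound, convex | $\frac{4k^3}{\pi}\frac{\mu}{L}$ | $\frac{5k^3}{k+1}\frac{\mu}{L}$ (Thm. 2) |
| Lower bound, bilinear | $\frac{k^3}{2\pi}\frac{\gamma^2}{L^2}$ | $\frac{5n^3}{n+1}\frac{\gamma^2}{L^2}$, $n=\lfloor k/2\rfloor$ (Thm. 2) |
| Global rate of EG | $\eta\mu+\frac{7}{16}\eta^2\gamma^2$ | $\eta\mu+\frac{7}{8}\eta^2\gamma^2$ (Thm. 3) |
| Global rate of OG | $\eta\mu+\frac{1}{8}\eta^2\gamma^2$ | $\eta\mu+\frac{7}{32}\eta^2\gamma^2$ (Thm. 4) |

*Table 1: An entry $r$ stands for a factor $1-r$. A smaller $r$ is a stronger lower bound, and a larger $r$ is a stronger convergence rate. The global rates hold for all step sizes $0<\eta\le(4L)^{-1}$.*

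## 2 Related Work

**Extragradient** is due to Korpelevich (1976), and Tseng (1995) derived linear rates for it from an error bound. The relative error condition we use, and the expansion of the squared distance that goes with it, belong to the hybrid proximal extragradient framework of Solodov and Svaiter (1999). Monteiro and Svaiter (2010) analyze EG in that framework. We claim no novelty for these ingredients.

**The optimistic gradient method** goes back to Popov (1980). It is usually analyzed by adding a memory term to the squared distance (Gidel et al., 2019; Hsieh et al., 2019; Bi, 2026). The proof in [AMLG] is of this kind, and starts from an inequality imported from Gidel et al. (2019).

The closest work to ours is Li (2026). For a variant of OG with Polyak-type steps, Li shows by induction that consecutive values of the vector field have relative difference at most $A<1$. That argument uses the triangle inequality and requires $\eta L\le A(1-A)/(3-A)$, which is below $0.11$. Lemma 4 proves an inequality of the same type for OG itself. The parallelogram law takes it up to $\eta L=1/2$, which includes the range needed here.

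**Global inversion** is how [AMLG] passes from singular values to Tseng's error bound, through the theorem of Hadamard (1906) and Lévy (1920). Variational proofs of such theorems rely on mountain-pass arguments (Katriel, 1994). For a monotone field we replace this by a first-order optimality condition. The other half of our Lemma 2 is the standard penalization argument of Ekeland (1974), as used in the theory of metric regularity (Ioffe, 2000). We give it in full.

**Lower bounds** for stationary methods were reduced to spectral radii by Arjevani et al. (2016). The proof in [AMLG] combines Lagrangian duality, the inverse of a Vandermonde matrix, barycentric interpolation at Chebyshev points and trigonometric estimates.

The simplest alternative we know is the classical Chebyshev argument. Golowich et al. (2020, Lem. 14) use it to shorten the proof of [AMLG] and to reach the order $k^2$; see also Azizian et al. (2020b). It needs the Chebyshev polynomial $T_k$, its extremal property, and an estimate of $T_k$ just outside $[-1,1]$. Our proof needs none of these.

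The idea of a certificate supported on perfect squares comes from the study of approximate degree. It appears in Špalek (2008), who builds on ideas of Buhrman and Szegedy; see also Bun and Thaler (2013). In our setting the certificate is a plain finite difference, so there are no weights to compute.

Notation is collected in §A, and complete proofs are in §B–§D.

## 3 Background

### 3.1 Games and vector fields

A differentiable game is described by the vector field $v:\mathbb R^d\to\mathbb R^d$ that stacks the gradient of each player's loss with respect to that player's parameters. We look for a *stationary point* $\omega^*$, that is, a zero of $v$. For $\mu\ge0$, the field is *$\mu$-strongly monotone* if

$$\langle v(\omega)-v(\omega'),\omega-\omega'\rangle\ge\mu\|\omega-\omega'\|^2\qquad\forall\,\omega,\omega'.$$

It is *monotone* if this holds with $\mu=0$.

**Example 1 (Bilinear game).** Let $A\in\mathbb R^{m\times m}$ be non-singular. The game $\min_\theta\max_\phi\theta^TA\phi$ has dimension $d=2m$ and constant Jacobian

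$$\nabla v=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}.$$

### 3.2 Methods

**Extrapolation methods.** Given a step size $\eta>0$, let

$$F_0(\omega)=\omega,\qquad F_{j+1}(\omega)=\omega-\eta v(F_j(\omega)).$$

The $k$-extrapolation method ($k$-EG) iterates $F_k$. The case $k=2$ is extragradient:

$$\omega_{t+1}=\omega_t-\eta v(\omega_t-\eta v(\omega_t)).\tag{EG}$$

**Optimistic gradient.** We take $\omega_{-1}=\omega_0$, as in the proof of [AMLG, Thm. 7], and

$$\omega_{t+1}=\omega_t-2\eta v(\omega_t)+\eta v(\omega_{t-1}).\tag{OG}$$

**Polynomial 1-SCLI methods.** When $\nabla v$ is constant, a real polynomial $\mathcal N$ defines the stationary canonical linear iterative method

$$F_{\mathcal N}(\omega)=\omega+\mathcal N(\nabla v)v(\omega).$$

The class $\deg\mathcal N\le k-1$ contains $k$-EG, even with a different step size for each extrapolation. We write $\rho(F_{\mathcal N})$ for the spectral radius of the Jacobian of $F_{\mathcal N}$, so that

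$$\rho(F_{\mathcal N})=\max_{\lambda\in\operatorname{Sp}\nabla v}|1+\lambda\mathcal N(\lambda)|.\tag{1}$$

## 4 Spectral bounds for multi-step EG

We begin with the local rate. Its proof is the computation of [AMLG], shortened by applying the triangle inequality before expanding.

**Theorem 1.** *Let $v$ be continuously differentiable with $v(\omega^*)=0$. Suppose that every element of $\sigma^*=\operatorname{Sp}\nabla v(\omega^*)$ has non-negative real part, and that $\Lambda=\max_{\lambda\in\sigma^*}|\lambda|>0$. For $k\ge2$ and $0<\eta\le4^{-1/(k-1)}/\Lambda$,*

$$\rho(\nabla F_k(\omega^*))^2\le1-\min_{\lambda\in\sigma^*}\frac{2\eta\Re\lambda+\frac7{16}\eta^2|\lambda|^2}{|1+\eta\lambda|^2}.\tag{2}$$

*In particular, for $\eta=(4\Lambda)^{-1}$,*

$$\rho(\nabla F_k(\omega^*))^2\le1-\frac14\left(\frac{\min_{\lambda\in\sigma^*}\Re\lambda}{\Lambda}+\frac1{16}\frac{\min_{\lambda\in\sigma^*}|\lambda|^2}{\Lambda^2}\right).\tag{3}$$

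**Lower bounds.** By (1), we need a small set of eigenvalues on which no low-degree polynomial with constant term $1$ is uniformly much smaller than $1$. For $n\ge1$, set

$$c_n=\frac{5n^3}{n+1}.$$

**Lemma 1.** *Let $0<\alpha<\beta$, $n\ge1$ and $\lambda_j=\alpha+(\beta-\alpha)j^2/n^2$. Every real polynomial $Q$ of degree at most $n-1$ satisfies*

$$\max_{0\le j\le n}|1-\lambda_jQ(\lambda_j)|\ge1-c_n\frac\alpha\beta.$$

One can think of $Q(\lambda)$ as the effective step size at the eigenvalue $\lambda$. Stability forces it into $[0,2/\lambda]$. A finite difference then bounds the step size at the smallest eigenvalue in terms of the step sizes at the larger ones. Both lower bounds follow.

**Theorem 2.** *Let $0<\mu,\gamma<L$.*

*(i) If $k\ge1$ and $d\ge k+1$, there is a linear field $v$ on $\mathbb R^d$ whose Jacobian is symmetric with spectrum in $[\mu,L]$, such that for every real polynomial $\mathcal N$ of degree at most $k-1$,*

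$$\rho(F_{\mathcal N})\ge1-c_k\frac\mu L.$$

*(ii) Let $k\ge2$ and $n=\lfloor k/2\rfloor$. If $d$ is even and $d/2\ge n+1$, there is a game as in Example 1 with $m=d/2$, whose field is $L$-Lipschitz and has $\min_{\lambda\in\operatorname{Sp}\nabla v}|\lambda|=\sigma_{\min}(\nabla v)=\gamma$, such that for every real polynomial $\mathcal N$ of degree at most $k-1$,*

$$\rho(F_{\mathcal N})\ge1-c_n\frac{\gamma^2}{L^2}.$$

**Recovery of the known bounds.** Thm. 5 of [AMLG] assumes $d-2\ge k\ge3$ in (i) and $d/2-2\ge k/2\ge3$ in (ii). These conditions imply ours. For $n\ge3$ we have $c_n\le\frac54n^3<\frac4\pi n^3$. This gives the constant $4k^3/\pi$ in (i) and, since $n\le k/2$, the constant $k^3/(2\pi)$ in (ii).

**Comparison with the Chebyshev bound.** The exact optimal value in (i) is classically $1/T_k\big(\frac{L+\mu}{L-\mu}\big)$. For fixed $k$ this equals $1-2k^2\mu/L+O(\mu^2/L^2)$. Since $c_k<5k^2$, the elementary argument has the right order in $k$ and loses at most a factor $5/2$ in the constant.

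## 5 Unified global rates

### 5.1 Assumptions and error bound

The hypotheses are those of [AMLG, Thms. 6 and 7].

**Assumption 1.** The field $v$ is continuously differentiable, $L$-Lipschitz and $\mu$-strongly monotone with $\mu\ge0$. Moreover, $\sigma_{\min}(\nabla v(\omega))\ge\gamma>0$ for all $\omega$. The step size satisfies $0<\eta\le(4L)^{-1}$.

These conditions force $\mu,\gamma\le L$. The existence of a stationary point is not assumed, and comes from the next lemma.

**Lemma 2.** *Under Assumption 1, $v$ has a unique zero $\omega^*$, and*

$$\gamma\|\omega-\omega^*\|\le\|v(\omega)\|\qquad\forall\,\omega\in\mathbb R^d.\tag{4}$$

### 5.2 One inequality for EG and OG

Both methods extrapolate from a point $x$ to a point $y=x-a$, and then move to $x-\eta v(y)$. The proximal point method corresponds to $a=\eta v(y)$. It is enough for this equality to hold up to a relative error.

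**Lemma 3.** *Under Assumption 1, suppose that $y=x-a$ and*

$$\|\eta v(y)-a\|^2\le\tfrac18\|a\|^2.\tag{5}$$

*Then $\|a\|\le\frac25\|y-\omega^*\|$ and*

$$\|x-\eta v(y)-\omega^*\|^2\le(1-\eta\mu)\|x-\omega^*\|^2-\tfrac78\|a\|^2.\tag{6}$$

EG takes $a=\eta v(x)$, for which (5) is immediate. The error bound (4) turns the last term of (6) into the bilinear part of the rate.

**Theorem 3.** *Under Assumption 1, the iterates of (EG) satisfy, for all $t\ge0$,*

$$\|\omega_t-\omega^*\|^2\le\left(1-\eta\mu-\tfrac78\eta^2\gamma^2\right)^t\|\omega_0-\omega^*\|^2.$$

OG builds $a$ from the previous value of the field. This older value is still accurate enough.

**Lemma 4.** *If $v$ is $L$-Lipschitz and $0<\eta\le(2L)^{-1}$, the iterates of (OG) satisfy, for all $t\ge0$,*

$$\|v(\omega_t)-v(\omega_{t-1})\|^2\le2\eta^2L^2\,\|v(\omega_{t-1})\|^2.$$

For $\eta\le(4L)^{-1}$ the constant is at most $1/8$, so Lemma 3 applies at every step.

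**Theorem 4.** *Under Assumption 1, let $q=1-\eta\mu-\frac7{32}\eta^2\gamma^2$. The iterates of (OG) satisfy, for all $t\ge0$,*

$$\|\omega_t-\omega^*\|^2\le\tfrac75\,q^t\|\omega_0-\omega^*\|^2\le2q^{t+1}\|\omega_0-\omega^*\|^2.$$

Since $\frac78>\frac7{16}$ and $\frac7{32}>\frac18$, Theorems 3 and 4 imply Thms. 6 and 7 of [AMLG].

## 6 Conclusion

The unified rate of EG rests on an elementary error bound and the expansion of one square. The parallelogram law transfers it to OG, and a finite difference shows that both of its terms have the right order.

We have not treated the separate results of [AMLG] on the gradient method and on consensus optimization. The constants of the latter (Thm. 8) need adjusting as printed: for $v(\omega)=\omega$ one has $\mu=\gamma=L_H=1$, and the stated contraction factor is $-1/2$.

## A Notation

The norm $\|\cdot\|$ is Euclidean, and $\nabla v$ is the Jacobian of $v$. For a square matrix $M$, we write $\operatorname{Sp}M$ for its spectrum, $\rho(M)$ for its spectral radius and $\sigma_{\min}(M)=\sigma_{\min}(M^T)$ for its smallest singular value. The real part of a complex number $z$ is $\Re z$.

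## B Proof of the local rate

*Proof of Theorem 1.* Each $F_j$ fixes $\omega^*$, so the chain rule gives

$$\nabla F_{j+1}(\omega^*)=I-\eta\nabla v(\omega^*)\nabla F_j(\omega^*).$$

Hence $\nabla F_k(\omega^*)=\sum_{j=0}^k(-\eta\nabla v(\omega^*))^j$. Its eigenvalues are

$$\frac{1-(-z)^{k+1}}{1+z},\qquad z=\eta\lambda,\quad\lambda\in\sigma^*,$$

where $1+z\ne0$ because $\Re z\ge0$. We have $|z|^{k-1}\le\frac14$, and in particular $|z|\le1$. Therefore

$$|1-(-z)^{k+1}|^2\le\left(1+\tfrac14|z|^2\right)^2\le1+\tfrac9{16}|z|^2=|1+z|^2-2\Re z-\tfrac7{16}|z|^2.$$

Dividing by $|1+z|^2$ proves (2).

If $\eta=(4\Lambda)^{-1}$, then $|1+z|^2\le\frac{25}{16}$. The fraction in (2) is then at least $\frac{32}{25}\Re z+\frac7{25}|z|^2\ge\Re z+\frac14|z|^2$, which gives (3). ∎

## C Proofs of the global rates

### C.1 The error bound

*Proof of Lemma 2.* Let $z$ and $z'$ be zeros of $v$. By monotonicity, the function $w\mapsto\langle v(w),w-z'\rangle$ is non-negative. It vanishes at $z$, so its gradient there, $\nabla v(z)^T(z-z')$, is zero. As $\nabla v(z)$ is invertible, $z=z'$. Thus $v$ has at most one zero.

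Now fix $\omega$ and $0<c<\gamma$. The function

$$G(w)=\|v(w)\|+c\|w-\omega\|$$

is continuous and coercive, so it has a minimizer $z$. Suppose that $v(z)\ne0$. Then $\|v\|$ is differentiable at $z$, with gradient $g=\nabla v(z)^Tv(z)/\|v(z)\|$ of norm at least $\gamma$. As $s\downarrow0$,

$$G(z-sg/\|g\|)\le G(z)-(\gamma-c)s+o(s),$$

which contradicts minimality. So $z$ is the unique zero $\omega^*$ of $v$. The inequality $G(z)\le G(\omega)$ reads $c\|\omega-\omega^*\|\le\|v(\omega)\|$. Letting $c\uparrow\gamma$ gives (4). ∎

### C.2 Extragradient

In the proofs of Lemma 3 and Theorems 3 and 4, we translate so that $\omega^*=0$ and write $u=\eta v$. Then $u$ is $\frac14$-Lipschitz and, for every $w$,

$$\eta\gamma\|w\|\le\|u(w)\|\le\tfrac14\|w\|,\qquad\langle u(w),w\rangle\ge\eta\mu\|w\|^2.\tag{7}$$

*Proof of Lemma 3.* Since $\frac18\le(\frac38)^2$, condition (5) gives $\|u(y)-a\|\le\frac38\|a\|$. Hence $\frac58\|a\|\le\|u(y)\|\le\frac14\|y\|$, which is the first claim. It follows that $\|x\|^2\le(\frac75)^2\|y\|^2\le2\|y\|^2$. Using $x=y+a$, then (5) and (7),

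$$\begin{aligned}\|x-u(y)\|^2&=\|x\|^2-2\langle u(y),y\rangle-\|a\|^2+\|u(y)-a\|^2\\&\le\|x\|^2-2\eta\mu\|y\|^2-\tfrac78\|a\|^2\\&\le(1-\eta\mu)\|x\|^2-\tfrac78\|a\|^2.\qquad∎\end{aligned}$$

*Proof of Theorem 3.* Take $x=\omega_t$, $a=u(x)$ and $y=x-a$. Then $\|u(y)-a\|=\|u(y)-u(x)\|\le\frac14\|a\|$, so (5) holds. By (7), $\|a\|\ge\eta\gamma\|\omega_t\|$. Thus (6) gives

$$\|\omega_{t+1}\|^2\le\left(1-\eta\mu-\tfrac78\eta^2\gamma^2\right)\|\omega_t\|^2.\qquad∎$$

### C.3 Optimistic gradient

Write $u_t=\eta v(\omega_t)$, so that $\omega_{t+1}-\omega_t=-(2u_t-u_{t-1})$.

*Proof of Lemma 4.* We argue by induction. The case $t=0$ holds because $\omega_0=\omega_{-1}$. If the claim holds at $t$, then $2\|u_t-u_{t-1}\|^2\le\|u_{t-1}\|^2$, since $4\eta^2L^2\le1$. The parallelogram law for $u_t$ and $u_t-u_{t-1}$ gives

$$\|2u_t-u_{t-1}\|^2=2\|u_t\|^2+2\|u_t-u_{t-1}\|^2-\|u_{t-1}\|^2\le2\|u_t\|^2.$$

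Hence $\|u_{t+1}-u_t\|^2\le\eta^2L^2\|\omega_{t+1}-\omega_t\|^2\le2\eta^2L^2\|u_t\|^2$. ∎

*Proof of Theorem 4.* Let $x_t=\omega_t+u_{t-1}$. Then (OG) reads $x_{t+1}=x_t-u_t$, and $x_1=\omega_0$. By Lemma 4, condition (5) holds for $(x,y,a)=(x_t,\omega_t,u_{t-1})$. Moreover,

$$\eta\gamma\|x\|\le\|u(x)\|\le\|u(x)-u(y)\|+\|u(y)-a\|+\|a\|\le\left(\tfrac14+\tfrac38+1\right)\|a\|\le2\|a\|.$$

So (6) gives $\|x_{t+1}\|^2\le q\|x_t\|^2$, and therefore $\|x_{t+1}\|^2\le q^t\|\omega_0\|^2$.

It remains to return to $\omega_t$. By (5) and the first claim of Lemma 3,

$$\|\omega_t-x_{t+1}\|=\|u_t-u_{t-1}\|\le\tfrac38\cdot\tfrac25\|\omega_t\|=\tfrac3{20}\|\omega_t\|.$$

Thus $\|\omega_t\|^2\le(\frac{20}{17})^2\|x_{t+1}\|^2\le\frac75q^t\|\omega_0\|^2$. Finally, $q\ge1-\frac14-\frac7{512}>\frac7{10}$, so $\frac75\le2q$. ∎

## D Proofs of the lower bounds

*Proof of Lemma 1.* We may assume that the maximum is at most $1$. Define

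$$f(j)=Q(\lambda_j)=Q\left(\alpha+(\beta-\alpha)j^2/n^2\right),$$

an even polynomial in $j$ of degree at most $2n-2$. For $1\le|j|\le n$ we have $|1-\lambda_jf(j)|\le1$ and $\lambda_j\ge\beta j^2/n^2$, so

$$0\le f(j)\le\frac{2n^2}{\beta j^2}.$$

Each finite difference lowers the degree of a polynomial, so the difference of order $2n$ of $f$ vanishes:

$$\sum_{j=-n}^n(-1)^j\binom{2n}{n+j}f(j)=0.$$

The terms with $j$ even and non-zero are non-negative. Dropping them gives

$$\binom{2n}{n}f(0)\le\sum_{\substack{|j|\le n\\ j\text{ odd}}}\binom{2n}{n+j}f(j)\le\binom{2n}{n+1}\frac{2n^2}{\beta}\sum_{\substack{j\in\mathbb Z\\ j\text{ odd}}}\frac1{j^2}.$$

The last sum is $\pi^2/4<5/2$, and $\binom{2n}{n+1}=\frac n{n+1}\binom{2n}{n}$. Hence $Q(\alpha)=f(0)\le c_n/\beta$. As $\lambda_0=\alpha$, we obtain $1-\lambda_0Q(\lambda_0)\ge1-c_n\alpha/\beta$. ∎

*Proof of Theorem 2.* (i) Take the points $\lambda_j$ of Lemma 1 with $(\alpha,\beta,n)=(\mu,L,k)$. Let $v(\omega)=D\omega$, where $D$ is diagonal with entries $\lambda_0,\dots,\lambda_k$, repeated if necessary to reach size $d$. The bound follows from (1) and Lemma 1 with $Q=-\mathcal N$.

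(ii) Take the points $\lambda_j$ with $(\alpha,\beta)=(\gamma^2,L^2)$ and $n=\lfloor k/2\rfloor$. In Example 1, let $A$ be diagonal with entries $\sqrt{\lambda_0},\dots,\sqrt{\lambda_n}$, repeated if necessary to reach size $d/2$. Then $\nabla v$ has eigenvalues $\pm i\sqrt{\lambda_j}$ and singular values $\sqrt{\lambda_j}$, which range from $\gamma$ to $L$.

For real $s$, only even powers of $s$ contribute to the real part of $1+is\,\mathcal N(is)$. Hence

$$\Re\big(1+is\,\mathcal N(is)\big)=1-s^2Q(s^2)$$

for a real polynomial $Q$ of degree at most $n-1$. By (1) and Lemma 1,

$$\rho(F_{\mathcal N})\ge\max_{0\le j\le n}|1-\lambda_jQ(\lambda_j)|\ge1-c_n\frac{\gamma^2}{L^2}.\qquad∎$$
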